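# Counting Violations in Fairness Elicitation: The Exact Limit of Oracle-Efficient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kearns, Neel, Roth, Stapleton and Wu reduce learning under elicited pairwise fairness constraints to cost-sensitive classification. Their reduction controls the average *magnitude* by which constraints are violated beyond a tolerance $\gamma$. We determine how well any reduction can control the *fraction* that are violated. A learner that matches the accuracy of the best mixture of classifiers violating an $\eta$ fraction can guarantee an expected fraction $\rho(\gamma)\eta$, for an explicit function $\rho$. Any smaller factor requires a number of oracle calls or judgments exponential in the VC dimension, even for improper learners that know the data distribution. The factor is $1$ exactly when $\gamma=0$ or $\gamma\ge1/2$. It is $j-1$ at $\gamma=1/j$ and is unbounded near each of these points. We derive this from a dichotomy for general pairwise penalties: a factor is achievable if and only if numbers in $[0,1]$ can be rounded with that factor.

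## 1 Introduction

In fairness elicitation [12], stakeholders examine pairs of individuals and say when one should be treated at least as well as the other. A randomized classifier violates such a judgment if it favors the wrong individual by more than a tolerance $\gamma$. Stakeholders may disagree, so some violations must be allowed. There are two natural ways to budget for them:

1. bound the average amount by which the tolerance is exceeded; or
2. bound the fraction of pairs on which it is exceeded.

Jung et al. [12] describe their goal as limiting a rate of violation, and their formal program uses the first budget. For that budget, they show that fair learning is no harder than ordinary classification. The second budget is the one needed to promise that few judgments will be overruled. It is also the quantity that defines approximate metric-fairness [16]. We ask how far their reduction can be extended to it.

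An example shows the difficulty. Let $\gamma=0.3$, and suppose an accurate classifier must accept four groups at average rates $1$, $0.7$, $0.4$ and $0$. A stakeholder compares some members of each group with some members of the next. Only the last gap is too wide. Consider the members of the third group who are compared with the fourth. A mixture of classifiers might accept one in seven of them with probability $1$ and the rest with probability $0.3$. This preserves accuracy and violates only a seventh of their constraints. A learner that cannot recognize these individuals violates all of their constraints. We show that such a mixture can exist while a classification oracle reveals nothing about it, and that seven is the exact worst-case factor at $\gamma=0.3$.

### 1.1 Results

**Our Model.** As in [12], the benchmark is the most accurate mixture over a class $\mathcal H$ of VC dimension at most $d$ whose fairness loss is at most $\eta$. The learner reaches $\mathcal H$ through a cost-sensitive classification oracle. It may choose pairs adaptively and may output any predictor. It achieves factor $\rho$ if, in expectation and up to an additive $\varepsilon$, it matches the benchmark's error and has fairness loss at most $\rho\eta$.

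**A Dichotomy.** We allow any bounded lower semicontinuous pairwise penalty and define a notion of $\rho$-rounding that involves no learning. If $\rho$-roundings exist, factor $\rho$ is achievable with a number of oracle calls independent of $d$ (Theorem 4.1). Otherwise it takes more than $2^{d/7}$ oracle calls and judgments, for some constant $\varepsilon$ (Theorem 3.1).

**The Exact Factor for Counting.** For $0<\gamma<1$, write $1=k\gamma+r$ with $k$ an integer and $0<r\le\gamma$. The optimal factor for the fraction of violations is (Theorem 5.1)

$$
\rho(\gamma)=\begin{cases}\dfrac{1-\gamma}{\gamma}&\text{if }r=\gamma,\\[2ex] \max\left\{\dfrac{1-\gamma}{r},\ \dfrac{1-\gamma-r}{\gamma-r}\right\}&\text{if }r<\gamma,\end{cases}\qquad\qquad \rho(0)=1. \tag{1}
$$

| $\gamma$ | 0 | 0.1 | 0.2 | 0.3 | 0.33 | 1/3 | 0.34 | 0.4 | 0.49 | $\ge 1/2$ |
|---|---|---|---|---|---|---|---|---|---|---|
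| $\rho(\gamma)$ | 1 | 9 | 4 | 7 | 67 | 2 | 17 | 3 | 25.5 | 1 |

At every multiple of $0.1$, the grid used in the behavioral study of [12], their algorithm followed by one rounding step attains this factor.

**Hard Budgets.** Suppose both guarantees must hold for the returned predictor, rather than in expectation. Then no constant factor is possible for any $\gamma<1$. With slack $\alpha$ in both error and tolerance, the optimal factor is $\Theta((1-\gamma)/\alpha)$, and the unmodified algorithm of [12] attains it (Theorem 5.4).

The barriers for counting are computational: $O(d)$ individuals and $2^{O(d)}$ oracle calls give factor $1$, even under a hard budget (Proposition 5.5).

### 1.2 Related Work

Pairwise fairness constraints go back to Dwork et al. [7]. Besides [12], the closest work is that of Rothblum and Yona [16], who count violations of a known metric. They show that factor $1$ is statistically achievable with a small slack. Their efficient algorithms pass through an $\ell_1$ relaxation and lose a factor inverse in that slack. Their hardness result is cryptographic and concerns *perfect* fairness, so it does not say whether this loss is needed. Our bounds are unconditional in the oracle model. They rely on stakeholders being unavailable at prediction time, and do not cover a known metric.

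Online individually fair learning [9, 4, 3] also counts violations, but competes with policies that have none. Shah [18] studies how far scores on a fixed pool must move to satisfy all elicited constraints. We know of no earlier oracle lower bound, or optimal factor, for a positive budget on the number of violated elicited constraints.

Several of our tools are borrowed. Converting every gap of a relaxation into a matching lower bound is the pattern of Raghavendra's theorem [15]. Hazan and Koren [10] prove lower bounds against optimization oracles in online learning. We build the hidden mixture by systematic sampling [13]. Our algorithm combines low-rank approximation of dense instances, as in Frieze and Kannan [8], with a search over target statistics by a linear optimizer, as in Alabi, Immorlica and Kalai [1]. Rounding with a shared random shift is classical [5].

## 2 Problem Formulation

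Let $\mathcal P$ be a distribution on $\mathcal X\times\{0,1\}$. Let $\mathcal H$ be a class of binary classifiers that contains both constants and has VC dimension at most $d$. We make the usual measurability assumptions. A *predictor* $f:\mathcal X\to[0,1]$ gives the probability of a positive label, and $\mathrm{err}(f)=\mathbb E|f(x)-y|$. We identify $\Delta\mathcal H$ with the convex hull of $\mathcal H$. The weight $w(x,x')\in[0,1]$ is the fraction of stakeholders who want $x'$ treated at least as well as $x$.

### 2.1 Fairness Loss

A *penalty* is a lower semicontinuous function $\ell:[0,1]^2\to[0,1]$ with $\ell(a,a)=0$. For independent $x,x'$ drawn from $\mathcal P$, put

$$\Pi_\ell(f)=\mathbb E\big[w(x,x')\,\ell(f(x),f(x'))\big],\qquad \mathrm{OPT}_\ell(\eta)=\inf\{\mathrm{err}(f):f\in\Delta\mathcal H,\ \Pi_\ell(f)\le\eta\}.$$

The two budgets of the introduction correspond to

$$\mathsf{hinge}_\gamma(a,b)=(a-b-\gamma)_+,\qquad \mathsf{count}_\gamma(a,b)=\mathbf 1[a-b>\gamma].$$

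Note that $\mathsf{hinge}_\gamma\le(1-\gamma)\,\mathsf{count}_\gamma$.

### 2.2 Cost-sensitive Classification

A cost-sensitive classification (CSC) oracle receives finitely many points $x_i$ with real costs $c_i$. It returns some $h\in\mathcal H$ minimizing $\sum_ic_ih(x_i)$, and the learner may evaluate $h$ anywhere.

A learner knows $\mathcal X$, $d$ and $\eta$. It may draw labeled examples, call the oracle, and request *judgments*, each of which reveals one value $w(x,x')$. We call oracle calls and judgments *queries*. To allow slack in the tolerance, we let the learner be charged a different penalty from the benchmark.

**Definition 2.1.** Let $\rho\ge1$. An *$(\ell,\ell',\rho,\varepsilon)$-learner* outputs, for every instance, budget $\eta$ and valid oracle, a predictor $f$ with

$$\mathbb E\,\mathrm{err}(f)\le \mathrm{OPT}_\ell(\eta)+\varepsilon,\qquad \mathbb E\,\Pi_{\ell'}(f)\le\rho\eta+\varepsilon .$$

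The expectations are over the learner's sample and coins.

Running the algorithm of [12] with a slightly enlarged budget gives the following guarantee.

**Theorem 2.2** ([12], Theorems 3.1 and 4.1, with the VC bound for error). *With $\mathrm{poly}(d,1/\varepsilon)$ examples, queries and time, one can find $g\in\Delta\mathcal H$ that, with probability at least $1-\varepsilon$, satisfies $\mathrm{err}(g)\le\mathrm{OPT}_{\mathsf{hinge}_\gamma}(\eta)+\varepsilon$ and $\Pi_{\mathsf{hinge}_\gamma}(g)\le\eta+\varepsilon$.*

### 2.3 Roundings

The *independent envelope* of a penalty is

$$\ell^\circ(a,b)=\inf\{\mathbb E\,\ell(A,B):A,B\in[0,1]\text{ independent},\ \mathbb EA=a,\ \mathbb EB=b\}.$$

**Definition 2.3.** A *$\rho$-rounding* for $(\ell,\ell')$ on a finite set $V\subset[0,1]$ is a random map $\varphi:V\to[0,1]$ such that, for all $a,b\in V$,

$$\mathbb E\,\varphi(a)=a,\qquad \mathbb E\,\ell'(\varphi(a),\varphi(b))\le\rho\,\ell^\circ(a,b).$$

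The values of $\varphi$ at different points may be correlated.

The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. Applying this to $(A,\mathbb E_B\ell(A,B))$, and then likewise to $B$, shows that finitely supported variables suffice in the definition of $\ell^\circ$. For the same reason, a rounding may be taken to be finitely supported.

## 3 The Lower Bound

**Theorem 3.1.** *Suppose some finite $V$ admits no $\rho$-rounding for $(\ell,\ell')$. Then there is an $\varepsilon>0$ such that, for all large $d$, no $(\ell,\ell',\rho,\varepsilon)$-learner makes at most $2^{d/7}$ queries. This holds even with one stakeholder, with $|\mathcal H|\le2^d$, and with $\mathcal P$ known to the learner.*

### 3.1 Outline of the Proof

Each individual has a public group and a hidden role. Labels depend on groups, and judgments depend on roles. The class consists of many random *decoys* and far fewer *planted* classifiers. A mixture of the planted classifiers adapts to the roles, but each one alone is distributed exactly like a decoy. The oracle is therefore unlikely to return any of them, and the learner cannot tell roles apart within a group. A learner that succeeded anyway would supply a rounding.

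### 3.2 The Construction

A *gadget* consists of:

- groups $i=1,\dots,\kappa$, each with a level $a_i\in[0,1]$ and a bias $u_i\in[-1,1]$;
- directed edges $e=(i,j)$ with $i\ne j$, and masses $p_e\ge0$ with $\sum_ep_e\le1$;
- for each edge $e=(i,j)$, independent finitely supported variables $A_e,B_e\in[0,1]$ with means $a_i$ and $a_j$.

Let $\mathcal X$ consist of $\kappa$ groups of $\lceil2^{d/6}\rceil$ points each, and write $a(x)$ for the level of the group of $x$. Set

$$L=|\mathcal X|,\qquad Q=2^{d/7},\qquad J=\lceil2^{d/2}\rceil,\qquad N=2^{d-1}.$$

As $d\to\infty$, the ratios $Q/L$, $L^2/J$ and $JQ/N$ all tend to zero.

**Labels.** The marginal on $\mathcal X$ is uniform, and $\Pr[y=1\mid x]=(1-u_i)/2$ in group $i$. This distribution is fixed, so we treat the learner's examples as part of its coins.

**Judgments.** Independently, each $x$ receives role $e$ with probability $p_e$, for each edge $e$ incident to its group. With the remaining probability it has no role. Set $w(x,x')=1$ if $x$ and $x'$ have the same role $e=(i,j)$, with $x$ in group $i$ and $x'$ in group $j$. Otherwise set $w(x,x')=0$.

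**The benchmark.** Given the roles, draw the values $f^*(x)$ independently. If $x$ has role $e$, use the law of $A_e$ when its group is the tail of $e$, and the law of $B_e$ when its group is the head. If $x$ has no role, set $f^*(x)=a(x)$.

**The class.** Draw independent uniform $U_x\in[0,1)$, and for $t\in\mathbb R/\mathbb Z$ define

$$h_t(x)=\mathbf 1\big[(U_x+t)\bmod 1<f^*(x)\big].$$

The planted classifiers are $h_{j/J}$ for $j=1,\dots,J$. The $N$ decoys have independent $\mathrm{Bernoulli}(a(x))$ entries, independent of everything else. The class $\mathcal H$ consists of these and the two constants. For large $d$ it has at most $2^d$ members, so its VC dimension is at most $d$.

**The oracle.** Give the decoys and planted classifiers independent uniform priorities in $[0,1]$, and give the constants priorities $2$ and $3$. The oracle returns the truth table of the minimizer with the highest priority.

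For a predictor $f$, let $\Phi_1,\dots,\Phi_\kappa$ be its values at independent uniform points of the respective groups. Let $\mathrm{err}^*$ be the error of the predictor $x\mapsto a(x)$. Then

$$\mathrm{err}(f)-\mathrm{err}^*=\frac1\kappa\sum_iu_i(\mathbb E\Phi_i-a_i). \tag{2}$$

Define also

$$\eta^*=\frac1{\kappa^2}\sum_ep_e^2\,\mathbb E\,\ell(A_e,B_e),\qquad \Lambda(f)=\frac1{\kappa^2}\sum_{e=(i,j)}p_e^2\,\mathbb E\,\ell'(\Phi_i,\Phi_j).$$

Thus $\Lambda(f)$ is the mean of $\Pi_{\ell'}(f)$ when the roles are drawn independently of $f$.

### 3.3 What the Learner Can See

**Lemma 3.2.** *For each $\delta>0$, with probability $1-o(1)$ we have $\mathrm{OPT}_\ell(\eta^*+\delta)\le\mathrm{err}^*+\delta$.*

*Proof.* The pairs (role of $x$, $f^*(x)$) are independent across $x$. Changing one of them changes $\mathrm{err}(f^*)$ and $\Pi_\ell(f^*)$ by at most $2/L$. By McDiarmid's inequality, these quantities are within $\delta$ of their means $\mathrm{err}^*$ and $\eta^*$ with probability $1-o(1)$.

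It remains to show that $f^*\in\Delta\mathcal H$. We have $f^*=\int_0^1h_t\,dt$. The map $t\mapsto h_t$ changes only at the points $-U_x$ and $f^*(x)-U_x$ of the circle, for those $x$ with $0<f^*(x)<1$.

Two such points from the same $x$ are separated by a positive constant, because the gadget's variables have finite support. Two points from different individuals lie within $1/J$ of each other with probability $2/J$. So with probability at least $1-4L^2/J$, every open arc between consecutive points contains some $j/J$. In that case the integral is a convex combination of planted classifiers. ∎

Fix a learner that makes at most $Q$ queries, and fix its input. The *decoy run* is its execution with the same coins and judgments, but with the planted classifiers removed from the oracle.

**Lemma 3.3.** *The real run and the decoy run coincide with probability at least $1-JQ/(N+1)$.*

*Proof.* Condition on the roles and the learner's coins. Whatever the role of $x$, the mean of $f^*(x)$ is $a(x)$. Hence each single planted classifier has independent $\mathrm{Bernoulli}(a(x))$ entries.

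Let run $j$ use the constants, the decoys, and only the $j$th planted classifier. The $N+1$ random classifiers in this run, together with their priorities, are independent and identically distributed. The oracle treats their indices symmetrically and selects at most $Q$ of them. So it selects the planted one with probability at most $Q/(N+1)$.

Suppose that no run $j$ selects its planted classifier. By induction on the queries, every run $j$ coincides with the decoy run. Each oracle answer in the decoy run is therefore preferred to every planted classifier. By a second induction, the real run also coincides with the decoy run. A union bound over $j$ completes the proof. ∎

**Lemma 3.4.** *Fix a gadget and $\delta>0$, and let $d$ be large. For every learner that makes at most $Q$ queries, run with budget $\eta=\eta^*+\delta$, there is an instance as above on which:*

1. *$\mathrm{OPT}_\ell(\eta)\le\mathrm{err}^*+\delta$; and*
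2. *with probability at least $1-\delta$, the output satisfies $\Pi_{\ell'}(f)\ge\Lambda(f)-\delta$.*

*Proof.* In the decoy run, reveal the roles of both individuals whenever a pair is judged. Condition on the decoys, priorities, coins and revealed roles. This determines $f$. At most $2Q$ roles have been revealed, and the others remain independent with their original laws.

At most a $4Q/L$ fraction of pairs involve a revealed individual. So the conditional mean of $\Pi_{\ell'}(f)$ is at least $\Lambda(f)-4Q/L$. Changing one role changes $\Pi_{\ell'}(f)$ by at most $2/L$. By McDiarmid's inequality, the inequality in item 2 fails with probability $o(1)$, uniformly over learners.

Lemma 3.3 transfers this bound to the real run. By Markov's inequality, item 2 then holds for a random instance with probability $1-o(1)$. By Lemma 3.2, so does item 1. ∎

### 3.4 Choosing the Gadget

*Proof of Theorem 3.1.* Let $E$ be the set of ordered pairs of distinct elements of $V$. Consider

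$$\mathcal K=\{(\varphi,z)\in[0,1]^V\times[0,1]^E:\ z_{ab}\ge\ell'(\varphi(a),\varphi(b))\text{ for all }(a,b)\in E\}.$$

This set is compact because $\ell'$ is lower semicontinuous. Since there is no $\rho$-rounding, its convex hull misses the closed convex set

$$\{(\mathrm{id},z):z\in\mathbb R^E,\ z_{ab}\le\rho\,\ell^\circ(a,b)\text{ for all }(a,b)\in E\}.$$

Strict separation gives vectors $u,\lambda$ and a number $\sigma>0$ such that every $\varphi\in[0,1]^V$ satisfies

$$\sum_au_a(\varphi(a)-a)+\sum_{(a,b)\in E}\lambda_{ab}\big(\ell'(\varphi(a),\varphi(b))-\rho\,\ell^\circ(a,b)\big)\ge\sigma. \tag{3}$$

Here $\lambda\ge0$, because the second set is unbounded below in each $z_{ab}$. Rescale so that $|u_a|\le1$ and $\sum_e\sqrt{\lambda_e}\le1$.

Form a gadget with one group at each level of $V$, biases $u_a$, and masses $p_e=\sqrt{\lambda_e}$. Choose $A_e,B_e$ so that

$$\rho\sum_e\lambda_e\big(\mathbb E\,\ell(A_e,B_e)-\ell^\circ(e)\big)\le\sigma/2 .$$

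Substitute $\varphi(a)=\Phi_a$ in (3) and take expectations. By (2), every predictor $f$ satisfies

$$\kappa\big(\mathrm{err}(f)-\mathrm{err}^*\big)+\kappa^2\big(\Lambda(f)-\rho\eta^*\big)\ge\sigma/2. \tag{4}$$

Suppose an $(\ell,\ell',\rho,\varepsilon)$-learner makes at most $Q$ queries, and apply Lemma 3.4 with $\delta=\varepsilon$. On the resulting instance,

$$\mathbb E\,\mathrm{err}(f)\le\mathrm{err}^*+2\varepsilon,\qquad \mathbb E\,\Lambda(f)\le\mathbb E\,\Pi_{\ell'}(f)+2\varepsilon\le\rho\eta^*+(\rho+3)\varepsilon.$$

This contradicts (4) once $(2\kappa+\kappa^2(\rho+3))\varepsilon<\sigma/2$. ∎

## 4 A Matching Algorithm

**Theorem 4.1.** *Suppose every finite $V$ admits a $\rho$-rounding for $(\ell,\ell')$. For every $\varepsilon>0$ there are a constant $C$, independent of $d$, and an $(\ell,\ell',\rho,\varepsilon)$-learner that draws $n=Cd$ examples, requests judgments on all their pairs, makes at most $C$ oracle calls, and runs in time $C\cdot\mathrm{poly}(n)$.*

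The constant depends on $\ell,\ell',\rho$ and $\varepsilon$. We do not claim that it is polynomial in $1/\varepsilon$.

### 4.1 Outline of the Solution

We attach to each sample point $x_i$ a distribution $\nu_i$ over scores. We ask only that the *means* of these distributions come from a mixture $g\in\Delta\mathcal H$. The penalty is bilinear in the $\nu_i$, and it is nearly determined by a bounded number of linear statistics. For each guess of these statistics, finding $(g,\nu)$ is a convex problem that the oracle can solve. A good solution certifies that $g$ has small $\ell^\circ$-loss, and we then round $g$.

To discretize scores, let $\ell_\delta(a,b)$ be the minimum of $\ell(a',b')$ over $|a-a'|\le\delta$ and $|b-b'|\le\delta$. The following compactness lemma is proved in Appendix A.

**Lemma 4.2.** *For every $\varepsilon>0$, all sufficiently small $\delta>0$ have the following property. If $A,B\in[0,1]$ are independent, and $a,b\in[0,1]$ are within $2\delta$ of their respective means, then $\ell^\circ(a,b)\le\mathbb E\,\ell_\delta(A,B)+\varepsilon$.*

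Take $\varepsilon<1$ and fix such a $\delta=1/K\le\varepsilon$, with $K$ an integer. Let $V=\{0,\delta,\dots,1\}$, and let $[g]$ denote $g$ rounded pointwise to the nearest element of $V$. The restrictions of $\ell_\delta$ and $\ell^\circ$ to $V^2$, and a $\rho$-rounding on $V$, are finite tables that do not depend on the instance.

### 4.2 Empirical Risk Minimization

Hats denote empirical quantities, with fairness losses averaged over all $n^2$ pairs.

**Lemma 4.3.** *With a number of oracle calls independent of $n$ and $d$, one can compute a list of mixtures with the following property. For every $f^*\in\Delta\mathcal H$, some $g$ on the list satisfies*

$$\widehat{\mathrm{err}}([g])\le\widehat{\mathrm{err}}(f^*)+\varepsilon,\qquad \widehat\Pi_{\ell^\circ}([g])\le\widehat\Pi_\ell(f^*)+2\varepsilon .$$

*Each listed mixture combines $M$ classifiers, where $M$ and the mixing weights do not depend on the instance.*

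*Proof.* Put $\zeta=\varepsilon/(26(K+1)^2)$. Equip $\mathbb R^n$ with $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, and define $(Wv)_i=\frac1n\sum_jw(x_i,x_j)v_j$.

The Hilbert–Schmidt norm of $W$ is at most $1$, so at most $\zeta^{-2}$ singular values exceed $\zeta$. Let $R$ be the orthogonal projection onto the span of their left and right singular vectors. Truncating the singular value decomposition shows that, for vectors of norm at most $1$,

$$|\langle u,Wv\rangle-\langle u',Wv'\rangle|\le2\zeta+\|R(u-u')\|+\|R(v-v')\|. \tag{5}$$

For distributions $\nu_1,\dots,\nu_n$ on $V$, let $\nu^a=(\nu_i(a))_i$, and let $\bar\nu$ be the vector of means. Identify $g$ with its values on the sample, and define the affine map

$$T(g,\nu)=\big(g-\bar\nu,\ (R\nu^a)_{a\in V},\ \widehat{\mathrm{err}}(g)\big),\qquad g\in\Delta\mathcal H.$$

Its image is a polytope of squared diameter at most $4+2+1=7$. Minimizing a linear function over this polytope takes one CSC call for $g$ and a separate minimization for each $\nu_i$.

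Consider the Frank–Wolfe method with step sizes $2/(t+2)$, $t=0,1,\dots$. After $M$ steps it minimizes $\|T-z\|^2$ to within $4\,\mathrm{diam}^2/(M+2)$ [11, Theorem 1]. With $M=\lceil28/\zeta^2\rceil$, this error is at most $\zeta^2$.

The last two components of $T$ lie in a ball of radius $\sqrt2$ and dimension at most $2(K+1)\zeta^{-2}+1$. Run the method on each target $z=(0,z')$, with $z'$ in a $\zeta$-net of this ball, and list the resulting mixtures.

Given $f^*$, let $\nu_i^*$ have mean $f^*(x_i)$ and be supported on the adjacent points of $V$. Some target is within $\zeta$ of $T(f^*,\nu^*)$. The output $(g,\nu)$ for that target satisfies

$$\|T(g,\nu)-T(f^*,\nu^*)\|\le(1+\sqrt2)\zeta\le3\zeta.$$

In particular, $\widehat{\mathrm{err}}([g])\le\widehat{\mathrm{err}}(f^*)+3\zeta+\delta/2$, which gives the first claim.

For the second, put $F(\nu)=\sum_{a,b\in V}\ell_\delta(a,b)\langle\nu^a,W\nu^b\rangle$. The definition of $\ell_\delta$ gives $F(\nu^*)\le\widehat\Pi_\ell(f^*)$. Inequality (5) gives $F(\nu)\le F(\nu^*)+8(K+1)^2\zeta$.

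Since $\|g-\bar\nu\|\le3\zeta$, at most a $9\zeta^2K^2$ fraction of indices have $|g(x_i)-\bar\nu_i|>\delta$. Apply Lemma 4.2 to every pair that avoids these indices. This yields

$$\widehat\Pi_{\ell^\circ}([g])\le F(\nu)+\varepsilon+18\zeta^2K^2\le\widehat\Pi_\ell(f^*)+2\varepsilon.\qquad∎$$

### 4.3 Generalization

**Lemma 4.4.** *Let $\mathcal F$ consist of the predictors $\Psi(h_1,\dots,h_M)$ with $h_t\in\mathcal H$, where $\Psi$ ranges over a fixed finite set of maps $\{0,1\}^M\to[0,1]$. Fix a $[0,1]$-valued pairwise penalty and $\varepsilon>0$. For a large enough constant $C$ and $n=Cd$, with probability at least $1-\varepsilon/2$, the empirical error and fairness loss of every $f\in\mathcal F$ are within $\varepsilon$ of their true values.*

The standard proof is in Appendix A.

*Proof of Theorem 4.1.* Among listed mixtures with $\widehat\Pi_{\ell^\circ}([g])\le\eta+3\varepsilon$, choose one minimizing $\widehat{\mathrm{err}}([g])$. If there is none, take $g=0$. Draw a $\rho$-rounding $\varphi$ on $V$ and output $f=\varphi\circ[g]$.

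Fix any $f^*\in\Delta\mathcal H$ with $\Pi_\ell(f^*)\le\eta$. Apply Lemma 4.4 to the predictors $[g]$, and McDiarmid's inequality to $f^*$. With probability at least $1-\varepsilon$, all their empirical quantities are accurate to within $\varepsilon$. Lemma 4.3 then gives

$$\mathrm{err}([g])\le\mathrm{err}(f^*)+3\varepsilon,\qquad \Pi_{\ell^\circ}([g])\le\eta+4\varepsilon.$$

Error is affine in the predictor, so $\mathbb E_\varphi\,\mathrm{err}(f)=\mathrm{err}([g])$. By Definition 2.3, $\mathbb E_\varphi\,\Pi_{\ell'}(f)\le\rho\,\Pi_{\ell^\circ}([g])$. Including the failure event,

$$\mathbb E\,\mathrm{err}(f)\le\mathrm{err}(f^*)+4\varepsilon,\qquad \mathbb E\,\Pi_{\ell'}(f)\le\rho(\eta+5\varepsilon).$$

Take the infimum over $f^*$ and rescale $\varepsilon$. ∎

**Remark 4.5.** The same threshold applies to a single returned predictor if violations carry a price $\mu$ instead of a budget. Minimize $\widehat{\mathrm{err}}+\mu\widehat\Pi_{\ell'}$ over all $\varphi\circ[g]$, with $g$ on the list and $\varphi$ in the finite support of the rounding. By Lemmas 4.3 and 4.4, with high probability,

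$$\mathrm{err}(f)+\mu\Pi_{\ell'}(f)\le\inf_{f^*\in\Delta\mathcal H}\{\mathrm{err}(f^*)+\rho\mu\Pi_\ell(f^*)\}+O((1+\rho\mu)\varepsilon).$$

When some $V$ has no $\rho$-rounding, inequality (4) and Lemma 3.4 rule out this guarantee at $\mu=\kappa$.

## 5 Counting Violations

**Theorem 5.1.** *Fix $0\le\gamma<1$, and let $\rho(\gamma)$ be given by (1).*

1. *For every $\varepsilon>0$, there is a $(\mathsf{count}_\gamma,\mathsf{count}_\gamma,\rho(\gamma),\varepsilon)$-learner with the resources of Theorem 4.1. If $\gamma=0$, $\gamma\ge1/2$, $r=\gamma$ or $r\le\gamma/2$, there is also one that uses $\mathrm{poly}(d,1/\varepsilon)$ resources.*
2. *For every $1\le\rho<\rho(\gamma)$, there are $\varepsilon,\theta>0$ such that, for all large $d$, no $(\mathsf{count}_\gamma,\mathsf{count}_{\gamma+\theta},\rho,\varepsilon)$-learner makes at most $2^{d/7}$ queries.*

Write $c^\circ$ for the independent envelope of $\mathsf{count}_\gamma$. For $\gamma>0$, put $q=\gamma-r$ and

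$$\Gamma=\{j\gamma,\ j\gamma+r:\ 0\le j\le k\}.$$

These are the points of $[0,1]$ reachable from $0$ or $1$ in steps of $\gamma$. If $q>0$, the gaps of $\Gamma$ alternate between $r$ and $q$. If $q=0$, they all equal $r$.

### 5.1 No Rounding Does Better

*Proof of Theorem 5.1(2).* The claim is empty for $\gamma=0$, so let $\gamma>0$. Suppose $\varphi$ is a $\rho$-rounding for $(\mathsf{count}_\gamma,\mathsf{count}_\gamma)$ on $\Gamma$.

Unbiasedness forces $\varphi(0)=0$ and $\varphi(1)=1$. If $t$ and $t+\gamma$ lie in $\Gamma$, then $c^\circ(t+\gamma,t)=0$, so $\varphi(t+\gamma)-\varphi(t)\le\gamma$ almost surely. This difference has mean $\gamma$, so it equals $\gamma$ almost surely. Thus $\varphi$ is the identity. It follows that $\rho\,c^\circ(a,b)\ge1$ for all $a,b\in\Gamma$ with $a-b>\gamma$. We test two such pairs.

- For $(\gamma+r,0)$, take $B=0$ and $A\in\{\gamma,1\}$. This gives $c^\circ\le r/(1-\gamma)$.
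- If $q>0$ and $k\ge2$, consider $(2\gamma,r)$, and take $B=r$ and $A\in\{\gamma+r,1\}$. This gives $c^\circ\le q/(1-\gamma-r)$.

For $k=1$ we have $1-\gamma-r=0$, so the second pair is not needed. In all cases $\rho\ge\rho(\gamma)$.

Now let $\rho<\rho(\gamma)$, and suppose $\Gamma$ had a $\rho$-rounding for $(\mathsf{count}_\gamma,\mathsf{count}_{\gamma+\theta})$ for every $\theta>0$. Take a weak subsequential limit $\varphi$ as $\theta\to0$. It is unbiased. By the portmanteau theorem, $\Pr[\varphi(a)-\varphi(b)>\gamma+\theta_0]\le\rho\,c^\circ(a,b)$ for every $\theta_0>0$. Letting $\theta_0\to0$ gives a rounding that we have just excluded. So Theorem 3.1 applies for some $\theta>0$. ∎

The same proof works for the penalty $\mathbf 1[|a-b|>\gamma]$, since all the variables above satisfy $A\ge B$. Using this penalty amounts to symmetrizing $w$. The bound therefore also holds when the stakeholder asks only for similar treatment.

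Even doubling the tolerance leaves a factor of order $1/\gamma$. For $0<\gamma\le1/3$, consider a $\rho$-rounding for $(\mathsf{count}_\gamma,\mathsf{count}_{2\gamma})$ on $\{0,\gamma,2\gamma,3\gamma\}$. It has $\varphi(0)=0$ and $\varphi(3\gamma)\le6\gamma$, so unbiasedness gives $\Pr[\varphi(3\gamma)>2\gamma]\ge1/4$. But $c^\circ(3\gamma,0)\le2\gamma/(1-\gamma)$. Hence $\rho\ge(1-\gamma)/(8\gamma)$.

### 5.2 An Optimal Rounding

We bound $c^\circ$ from below using the sharp Markov inequality for two independent variables.

**Theorem 5.2** (Birnbaum, Raymond and Zuckerman [6]; see also [17] and [2, Lemma 2.1]). *Let $X,Y\ge0$ be independent with means $x,y$, where $x+y<1$. Then*

$$\Pr[X+Y<1]\ge\min\Big\{(1-x)(1-y),\ 1-\frac{x}{1-y},\ 1-\frac{y}{1-x}\Big\}.$$

We also need an elementary inequality, proved in Appendix B.

**Lemma 5.3.** *Let $0<t<1/2$, and let $u,v\in(0,1]$ satisfy $u+v>1$. Put*

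$$p=\min\Big\{uv,\ \frac{u+v-1}{v},\ \frac{u+v-1}{u}\Big\},\qquad\lambda=\big(\min\{u,1-t\}+\min\{v,1-t\}-1\big)_+ .$$

*If $p<t$, then $u+v-1+\lambda t/(1-t)\le p$.*

*Proof of Theorem 5.1(1).* Let $U$ be uniform on $[0,1)$. For $\gamma=0$, take $\varphi(a)=\mathbf 1[a>U]$. For $\gamma>0$, let $\psi$ be the increasing piecewise linear map sending the points of $\Gamma$ to $0,1,2,\dots$, and take

$$\varphi(a)=\psi^{-1}(\lfloor\psi(a)+U\rfloor).$$

This map is monotone and unbiased, and it fixes $\Gamma$. The difference $\psi(a+\gamma)-\psi(a)$ is a constant integer on $[0,1-\gamma]$, so $\varphi(a+\gamma)=\varphi(a)+\gamma$ there.

Consequently, a pair with $a-b\le\gamma$ is never violated after rounding. A pair with $s:=a-\gamma>b$ is violated with probability

$$\pi=\min\{1,\ \psi(s)-\psi(b)\}.$$

*The four listed cases.* If $q=0$, $k=1$ or $r\le q$, the slope of $\psi$ on $[0,1-\gamma]$ is at most $1/r$. In these cases, and directly when $\gamma=0$,

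$$\mathbb E\,\mathsf{count}_\gamma(\varphi(a),\varphi(b))\le\frac{\rho(\gamma)}{1-\gamma}\,\mathsf{hinge}_\gamma(a,b)\le\rho(\gamma)\,c^\circ(a,b). \tag{6}$$

The second inequality follows from Jensen's inequality and $\mathsf{hinge}_\gamma\le(1-\gamma)\mathsf{count}_\gamma$. So Theorem 4.1 applies.

For the fully polynomial learner, run Theorem 2.2 with budget $(1-\gamma)\eta$ and output $\varphi\circ g$. Its guarantee follows from the first inequality in (6) and from $\mathrm{OPT}_{\mathsf{hinge}_\gamma}((1-\gamma)\eta)\le\mathrm{OPT}_{\mathsf{count}_\gamma}(\eta)$.

*The remaining case.* Here $k\ge2$ and $q>0$. Write

$$\rho=\rho(\gamma),\qquad G=1-\gamma,\qquad t=r/G<1/2,\qquad u=s/G,\qquad v=1-b/G.$$

For independent $A,B$ with means $a,b$, apply Theorem 5.2 to $X=(1-A)/G$ and $Y=B/G$. Their means are $1-u$ and $1-v$. Also $X+Y<1$ exactly when $A-B>\gamma$. Hence $c^\circ(a,b)\ge p$, with $p$ as in Lemma 5.3.

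If $p\ge t$, then $\pi\le1\le\rho t\le\rho p$.

Suppose instead that $p<t$. On $[0,r]$ and $[G-r,G]$, the slope of $\psi$ is $1/r\le\rho/G$. On $[r,G-r]$ it is at most $\max\{1/r,1/q\}\le\rho/(G-r)$. The intersection $[b,s]\cap[r,G-r]$ has length $G\lambda$. By Lemma 5.3,

$$\pi\le\psi(s)-\psi(b)\le\rho\Big(u+v-1+\frac{\lambda t}{1-t}\Big)\le\rho p.$$

Thus $\varphi$ is a $\rho(\gamma)$-rounding on every finite set, and Theorem 4.1 applies. ∎

### 5.3 Hard Budgets

**Theorem 5.4.** *Fix $0\le\gamma<1$ and $0<\alpha\le(1-\gamma)/100$. There are $\eta,\varepsilon>0$ such that the following holds for all large $d$. For every learner that makes at most $2^{d/7}$ queries, there is an instance on which, with probability at least $0.99$,*

$$\mathrm{err}(f)>\mathrm{OPT}_{\mathsf{count}_\gamma}(\eta)+\alpha\qquad\text{or}\qquad\Pi_{\mathsf{count}_{\gamma+\alpha}}(f)>\frac{1-\gamma}{100\alpha}\,\eta+\varepsilon.$$

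This is tight up to the constant $100$. Indeed, $\mathsf{count}_{\gamma+\alpha}\le\mathsf{hinge}_\gamma/\alpha$, so Theorem 2.2 with budget $(1-\gamma)\eta$ achieves factor $(1-\gamma)/\alpha$ with high probability.

*Proof.* Put $\gamma'=\gamma+\alpha$, $\ell=\mathsf{count}_\gamma$ and $\ell'=\mathsf{count}_{\gamma'}$. Use three groups, with levels $(\gamma+20\alpha,\ 20\alpha,\ 0)$ and biases $(-1,\ 1/2,\ 1)$. There are two edges:

- edge $(1,2)$ has mass $1/2$ and constant variables;
- edge $(1,3)$ has mass $\alpha$, with $A\in\{\gamma,1\}$ and $B=0$.

Then $\eta^*=20\alpha^3/(9(1-\gamma))$, so $\frac{1-\gamma}{100\alpha}\eta^*=\alpha^2/45$.

Suppose a predictor has $\Lambda(f)<\alpha^2/36$. Then

$$\Pr[\Phi_1-\Phi_2>\gamma']<\alpha^2,\qquad\Pr[\Phi_1-\Phi_3>\gamma']<1/4.$$

Let $t$ be an $\alpha$-quantile of $\Phi_2$, and let $s$ be a median of $\Phi_3$. Then $\mathbb E\Phi_2\ge t-\alpha$ and $\mathbb E\Phi_3\ge s/2$. By independence, $\Pr[\Phi_1>t+\gamma']<\alpha$ and $\Pr[\Phi_1>s+\gamma']<1/2$. Integrating the tail of $\Phi_1$ gives

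$$\mathbb E\Phi_1\le\gamma'+\min\{s,t\}+\tfrac12(t-s)_++\alpha\le\gamma+2\alpha+\tfrac12(s+t).$$

When these bounds are substituted in (2), the terms in $s$ and $t$ cancel. We obtain $\mathrm{err}(f)\ge\mathrm{err}^*+2.5\alpha$.

Now apply Lemma 3.4 with $\delta=\varepsilon$ and $\eta=\eta^*+\varepsilon$. With probability at least $1-\varepsilon$, either $\mathrm{err}(f)\ge\mathrm{OPT}_\ell(\eta)+2.5\alpha-\varepsilon$ or $\Pi_{\ell'}(f)\ge\alpha^2/36-\varepsilon$. Since $1/36>1/45$, any sufficiently small $\varepsilon$ gives the theorem. ∎

Finally, a shortage of examples or judgments does not cause these lower bounds. The following is proved in Appendix B.

**Proposition 5.5.** *For every $0\le\gamma<1$ and $\varepsilon>0$, there is a constant $C$ with the following property. Using $Cd$ examples, judgments on all their pairs, and $2^{Cd}$ oracle calls, one can find $f$ that, with probability at least $1-\varepsilon$, satisfies $\mathrm{err}(f)\le\mathrm{OPT}_{\mathsf{count}_\gamma}(\eta)+\varepsilon$ and $\Pi_{\mathsf{count}_\gamma}(f)\le\eta+\varepsilon$.*

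## References

1. D. Alabi, N. Immorlica, A. T. Kalai. Unleashing linear optimizers for group-fair learning and optimization. COLT 2018.
2. N. Alon, P. Frankl, H. Huang, V. Rödl, A. Ruciński, B. Sudakov. Large matchings in uniform hypergraphs and the conjectures of Erdős and Samuels. arXiv:1107.1219.
3. Y. Bechavod. Monotone individual fairness. arXiv:2403.06812.
4. Y. Bechavod, C. Jung, Z. S. Wu. Metric-free individual fairness in online learning. NeurIPS 2020.
5. D. Bertsimas, C. Teo, R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 1999.
6. Z. W. Birnbaum, J. Raymond, H. S. Zuckerman. A generalization of Tshebyshev's inequality to two dimensions. *Annals of Mathematical Statistics*, 1947.
7. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
8. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
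9. S. Gillen, C. Jung, M. Kearns, A. Roth. Online learning with an unknown fairness metric. NeurIPS 2018.
10. E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
11. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML 2013.
12. C. Jung, M. Kearns, S. Neel, A. Roth, L. Stapleton, Z. S. Wu. An algorithmic framework for fairness elicitation. arXiv:1905.10660.
13. W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
14. M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
15. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.
16. G. N. Rothblum, G. Yona. Probably approximately metric-fair learning. ICML 2018.
17. S. M. Samuels. On a Chebyshev-type inequality for sums of independent random variables. *Annals of Mathematical Statistics*, 1966.
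18. S. Shah. Elicited adaptation: auditable localized fairness via pairwise queries. arXiv:2611.19686.

## A Omitted Details in Section 4

*Proof of Lemma 4.2.* Suppose the claim fails along a sequence $\delta_j\to0$, with variables $A_j,B_j$ and numbers $a_j,b_j$. Pass to a subsequence on which $(A_j,B_j)$ converges in law to an independent pair $(A,B)$. Then $a_j\to a=\mathbb EA$ and $b_j\to b=\mathbb EB$.

Each $\ell_\delta$ is lower semicontinuous, and $\ell_\delta\uparrow\ell$ as $\delta\downarrow0$. Apply the portmanteau theorem for fixed $\delta$, and then monotone convergence. This gives

$$\liminf_j\mathbb E\,\ell_{\delta_j}(A_j,B_j)\ge\mathbb E\,\ell(A,B).$$

Next we adjust $A$ to have mean $a_j$. If $a_j>a$, replace it by $1$ with probability $(a_j-a)/(1-a)$. If $a_j<a$, replace it by $0$ with probability $(a-a_j)/a$. Adjust $B$ independently in the same way. The replacement probabilities tend to zero, so

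$$\limsup_j\ell^\circ(a_j,b_j)\le\mathbb E\,\ell(A,B).$$

The two displays contradict the assumed gap of $\varepsilon$. ∎

*Proof of Lemma 4.4.* By Sauer's lemma, $\mathcal F$ has $O((en/d)^{dM})$ restrictions to any $n\ge d$ points. Symmetrization and Massart's finite class lemma [14, Chapter 3] bound the expected uniform deviation of the error by

$$O\Big(\sqrt{dM\log(en/d)/n}\Big).$$

For the fairness loss, averaging over distinct indices only changes the empirical value by at most $1/n$. The new value is an average, over permutations of the sample, of means over $\lfloor n/2\rfloor$ disjoint pairs. For each permutation these pairs are independent, so the same bound applies. By convexity of the supremum, it also applies to the average over permutations. Take $n=Cd$ and use Markov's inequality. ∎

## B Omitted Details in Section 5

*Proof of Lemma 5.3.* All three candidates for $p$ are at least $u+v-1$, so assume $\lambda>0$. Then $\lambda$ is at most each of $u+v-1$, $u-t$, $v-t$ and $1-2t$. By symmetry there are two cases.

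*Case 1: $p=(u+v-1)/v$.* Put $b=1-v$. We must show $\lambda t\le(1-t)pb$.

If $b\ge t$, this follows from $\lambda\le pv\le p(1-t)$. If $b<t$, use $\lambda\le u-t=p+b-pb-t$ together with

$$(1-t)pb-t(p+b-pb-t)=(t-p)(t-b)\ge0.$$

*Case 2: $p=uv$.* We must show $\lambda t/(1-t)\le(1-u)(1-v)$.

If $u\le1-t$, then $1-u\ge t$. Also $uv<t$ gives $1-v>(u-t)/u\ge\lambda/(1-t)$. Multiplying these bounds proves the claim. The case $v\le1-t$ is symmetric.

Otherwise $(u-(1-t))(v-(1-t))\ge0$, which gives $u+v\le1-t+p/(1-t)$. Therefore

$$(1-u)(1-v)\ge t-\frac{pt}{1-t}\ge\frac{t(1-2t)}{1-t}\ge\frac{\lambda t}{1-t}.\qquad∎$$

*Proof of Proposition 5.5.* Choose $s\in(0,\varepsilon]$ with $\gamma/s$ an integer. For $U\in[0,1)$, let

$$\varphi_U(a)=\min\{1,\ s\lfloor a/s+U\rfloor\}.$$

This map moves each score by at most $\varepsilon$ and creates no new violation. For uniform $U$, we have $\Pr[\varphi_U(a)\ne\varphi_U(b)]\le|a-b|/s$.

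Fix a feasible $f^*\in\Delta\mathcal H$. Let $g$ be the average of $M=\lceil(s\varepsilon)^{-2}\rceil$ independent classifiers drawn from it. Then $\mathbb E|g(x)-f^*(x)|\le s\varepsilon$. So for some $U$ and $g$, the predictors $\varphi_U\circ g$ and $\varphi_U\circ f^*$ differ on mass at most $\varepsilon$. This $\varphi_U\circ g$ has error at most $\mathrm{err}(f^*)+2\varepsilon$ and fairness loss at most $\eta+2\varepsilon$.

Let $\mathcal F$ contain all predictors $\varphi_U\circ g$ in which $g$ is an average of $M$ classifiers. The maps $\varphi_U$ have finitely many restrictions to $\{0,1/M,\dots,1\}$, so Lemma 4.4 applies. Minimize empirical error over $\mathcal F$, subject to empirical fairness loss at most $\eta+3\varepsilon$. With probability at least $1-\varepsilon$, the result has error at most $\mathrm{OPT}_{\mathsf{count}_\gamma}(\eta)+4\varepsilon$ and fairness loss at most $\eta+4\varepsilon$.

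This minimization needs one classifier for each labeling that $\mathcal H$ induces on the sample. A single CSC call tests whether a labeling of a prefix of the sample is realizable, and returns a witness if it is. Extending prefixes one point at a time therefore lists all labelings with at most $2n(en/d)^d=2^{O(d)}$ calls. Rescaling $\varepsilon$ completes the proof. ∎
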